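\documentclass[11pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{geometry}
\usepackage[colorlinks,citecolor=red]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}^*}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}
\title[An elementary convergence proof for GAVE]{Randomized iterative methods for
generalized absolute value equations: An elementary convergence proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Xie, Qi and Han proved almost sure and linear convergence for a family of randomized
methods that solve the generalized absolute value equation (GAVE) $Ax-B|x|=b$ with
rectangular matrices. Their proof draws on supermartingale convergence, a mean value
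theorem for generalized Jacobians, Robinson's theorem on polyhedral multifunctions, and
the solvability theory of the GAVE. We give a short, self-contained proof that uses none
of these. Each of the three parts of the theorem follows by inserting a lower bound for
the residual into one descent inequality. In the almost sure part the argument gives
more than was stated: the path has finite expected length, so the whole sequence
converges. One of the linear rates was printed with a square missing. We show that it is
false in that form and prove the corrected rate, which is sharp. Direct proofs of the
accompanying solvability and error bound theorems are included.
\end{abstract}

\maketitle

\section{Introduction}

Absolute value equations are a compact way of writing linear complementarity problems,
and they have been studied intensively since the work of Rohn \cite{Rohn}. This paper
concerns the generalized absolute value equation (GAVE)
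\begin{equation}\label{GAVE}
Ax-B|x|=b,
\end{equation}
with data $A,B\in\R^{m\times n}$ and $b\in\R^m$. The absolute value is taken entrywise,
and $m$ need not equal $n$.

To solve \eqref{GAVE}, Xie, Qi and Han \cite{XQH} fix $x^0\in\R^n$ and a stepsize
$\alpha\in(0,1]$, draw independent copies $S_0,S_1,\ldots$ of a random matrix $S$ with
$m$ rows, and set
\begin{equation}\label{RIM}
x^{k+1}=x^k-\alpha\,\frac{A^\top S_kS_k^\top(Ax^k-B|x^k|-b)}{\|S_k^\top A\|_2^2}.
\end{equation}
Different laws of $S$ give the Picard iteration, a gradient-type method, and extensions
of the randomized Kaczmarz method \cite{SV}. The theory in \cite{XQH} leads up to a
three-part convergence theorem for \eqref{RIM}, namely
\cite[Theorem~4.1]{XQH}.\footnote{Numbers and statements refer to the arXiv text of
\cite{XQH} in which the longer proofs are collected in an appendix. We have not compared
it with the journal version.} Our aim is a simpler proof of that theorem.

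\subsection{Our contribution}
The paper does three things.
\begin{itemize}
\item[1.] We prove the convergence theorem (Theorem~\ref{thm-main}) from first
principles, including the existence of the error bound constant that appears in its
statement. The tools used in \cite{XQH} are replaced as follows.
\begin{center}
\smallskip
\small
\begin{tabular}{lll}
\hline
Part & Tool in \cite{XQH} & Replacement\\
\hline
(i) & supermartingale convergence & a telescoping sum of expectations\\
(ii) & solvability theory, generalized Jacobians & the triangle inequality\\
(iii) & Robinson's theorem, a limit at infinity & a direct argument in one orthant\\
\hline
\end{tabular}
\smallskip
\end{center}
The complete proof consists of Section~\ref{sec-lemmas}, Theorem~\ref{thm-EB} and
Section~\ref{sec-conv}.

\item[2.] We keep the hypotheses and stepsize ranges of \cite{XQH}. Part (i) has a
stronger conclusion, and part (ii) is unchanged. Part (iii) cannot be proved as printed,
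because a square was lost in the last substitution of the original proof. We prove the
rate that this substitution actually gives. Section~\ref{sec-RK} shows that this rate is
attained and that the printed one fails.

\item[3.] Our convergence proof does not need the solvability criteria or the explicit
error bound of \cite{XQH}. Since these are of independent interest, we prove them as well
(Theorems~\ref{thm-solv} and~\ref{thm-rank}). The square case, which \cite{XQH} quotes
from Wu and Shen \cite{WS}, is proved along the way.
\end{itemize}

\subsection{Related work}

\subsubsection{Solvability}
Wu and Shen \cite{WS} characterized unique solvability for $m=n$, and \cite{XQH} showed
that no other shape admits a unique solution for every $b$. Chen, Li and Li \cite{CLL}
obtained existence results for $m<n$ from the contraction principle. We obtain existence
by minimizing a penalized residual, in the manner of Clarke's proof of the Lipschitz
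inverse function theorem \cite{Clarke}. The optimality condition that arises is a
perturbation of the system $|A^\top w|\le|B^\top w|$ in \cite[Theorem~4]{KDHM}.

\subsubsection{Error bound}
The error bounds in \cite{XQH} extend those of Zamani and Hlad\'{\i}k \cite{ZH}. Our
Theorem~\ref{thm-EB} is not new as a statement. It belongs to the theory of piecewise
affine maps that starts with Hoffman \cite{Hoffman} and Robinson \cite{Robinson}. The
closest treatment is that of Dolgopolik \cite[Theorems~4 and~7]{Dolgopolik}, who also
separates the pieces that contain a solution from those that do not, and applies
Hoffman's theorem to the former. Here the pieces are orthants, so the classical
nearest-point argument behind Hoffman's theorem takes a few lines, and we give it in
full.

\subsubsection{Stochastic algorithms}
The descent inequality in Lemma~\ref{lem-descent}, and the use of polarization to derive
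it, come from \cite{XQH}. Chen, Zhang, Han and Xie \cite{CZHX} use the same expansion to
obtain a result of type (ii) for a Polyak stepsize. We know of no earlier proof of all
three parts other than the original one. Convergence of the whole sequence in (i) can
also be deduced from the stochastic quasi-Fej\'er theory of Combettes and Pesquet
\cite[Proposition~2.3]{CP}, which rests on supermartingale convergence. We borrow instead
the idea of \L ojasiewicz-type finite length arguments (see \cite{ABS}): a square root of
the Lyapunov function turns square summable steps into summable ones. For general
analyses of random iterations through error bounds, see \cite{HLS,YJLY}.

\subsection{Organization}
Section~2 fixes notation and records two elementary facts. Section~3 treats solvability
and error bounds, and Section~4 proves the convergence theorem. Two examples follow in
Section~5, and Section~6 concludes. The appendix contains the proofs that the convergence
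theorem does not use.

\section{Basic definitions and preliminaries}

\subsection{Basic definitions}
The symbol $\|\cdot\|_2$ stands for the Euclidean norm and the spectral norm. For
$H\succ0$ we write $\|v\|_H=\|H^{1/2}v\|_2$. If $P$ has $n$ columns, then
$\sigma_1(P)\ge\dots\ge\sigma_n(P)$ are the square roots of the eigenvalues of
$P^\top P$, so that $\|Ph\|_2\ge\sigma_n(P)\|h\|_2$. The set $[-I_n,I_n]$ consists of the
diagonal matrices with entries in $[-1,1]$.

Let $\X$ be the solution set of \eqref{GAVE}, which is closed, and put
\[
F(x)=Ax-B|x|,\qquad r(x)=F(x)-b,\qquad
d(x)=\dist_{\X}(x)=\inf_{z\in\X}\|x-z\|_2 .
\]
For $s\in\{-1,1\}^n$, the map $F$ agrees with the linear map
$A-B\operatorname{diag}(s)$ on the orthant $\{x: s_ix_i\ge0\text{ for all }i\}$.

\subsection{Some useful lemmas}\label{sec-lemmas}
Let $W=SS^\top/\|S^\top A\|_2^2$, with $0/0=0$. One step of \eqref{RIM} from a point $x$
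leads to
\[
x^+=x-\alpha A^\top Wr(x).
\]

\begin{assumption}\label{ass}
The matrix $\E[SS^\top]$ is positive definite, and $H=\E[W]$ is well defined and finite.
\end{assumption}

The first clause is \cite[Assumption~2.1]{XQH}. The second is implicit in
\cite[Theorem~4.1]{XQH}, every part of which is phrased in terms of $H$.

\begin{lemma}\label{lem-H}
Under Assumption~\ref{ass}, $H\succ0$ and $\E\|A^\top Wv\|_2^2\le\|v\|_H^2$ for all
$v\in\R^m$.
\end{lemma}

\begin{proof}
If $v^\top Hv=0$, then $S^\top v=0$ a.s., so $v^\top\E[SS^\top]v=0$ and $v=0$. Moreover,
$\|A^\top Wv\|_2^2\le\|S^\top v\|_2^2/\|S^\top A\|_2^2=v^\top Wv$.
\end{proof}

The second lemma is a textbook fact, with Carath\'eodory's proof.

\begin{lemma}\label{lem-cone}
The nonnegative combinations of finitely many vectors form a closed set.
\end{lemma}

\begin{proof}
If the vectors with positive coefficients in such a combination are dependent, subtract
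a multiple of a dependence relation until the first coefficient vanishes, and repeat. The
set is thus a finite union of cones with independent generators, and each of these is
closed.
\end{proof}

\section{Solvability and error bounds}

Of the three theorems in this section, only Theorem~\ref{thm-EB} is used later.

\subsection{Solvability}
Parts (iii) and (iv) below give Theorems~3.2 and~3.5 of \cite{XQH}. The proof is in
Appendix~\ref{app}.

\begin{theorem}\label{thm-solv}
Let $D$ range over $[-I_n,I_n]$, and let $\ell=\min\{m,n\}$.
\begin{itemize}
\item[(i)] $F$ is injective if and only if every $A+BD$ has rank $n$.
\item[(ii)] If every $A+BD$ has rank $m$, then $F$ is surjective.
\item[(iii)] $F$ is bijective if and only if $m=n$ and every $A+BD$ is nonsingular.
\item[(iv)] If $\sigma_\ell(MA)>\|MB\|_2$ for some nonsingular $M\in\R^{m\times m}$, then
$F$ is surjective when $m\le n$ and injective when $m\ge n$.
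\end{itemize}
\end{theorem}

\subsection{Error bounds}
Part (ii) of the next result is \cite[Theorem~3.7]{XQH}. Part (i) comes out of the same
proof.

\begin{theorem}\label{thm-EB}
Suppose that $\X\ne\emptyset$.
\begin{itemize}
\item[(i)] There is $\gamma>0$ such that $\|r(x)\|_2\ge\gamma\,d(x)/(1+d(x))$ for all
$x\in\R^n$.
\item[(ii)] If $F$ vanishes only at $0$, there is $\kappa>0$ such that
$\|r(x)\|_2\ge\kappa\,d(x)$ for all $x\in\R^n$.
\end{itemize}
\end{theorem}

\begin{proof}
There are finitely many orthants, so it suffices to find the constants on one of them,
$Q=\{x:s_ix_i\ge0\text{ for all }i\}$. On $Q$ we have $r(x)=Cx-b$ for a fixed matrix $C$.
Let $Z=Q\cap\X$.

\emph{Case 1: $Z\neq\emptyset$.} We claim that $\|r\|_2/\dist_Z$ is bounded away from
zero on $Q\setminus Z$. This gives both bounds, because $d\le\dist_Z$. If the claim
fails, there are points $y^j\in Q\setminus Z$, with nearest points $z^j\in Z$, such that
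the unit vectors $h^j=(y^j-z^j)/\|y^j-z^j\|_2$ satisfy $Ch^j\to0$. Pass to a subsequence
along which $h^j\to h$ and the set $J=\{i:z^j_i=0\}$ does not depend on $j$. Then $Ch=0$,
and $s_ih_i\ge0$ for $i\in J$. Fix $j$ with $\langle h^j,h\rangle>0$. For small $t>0$,
the point $z^j+th$ lies in $Z$ and is closer to $y^j$ than $z^j$ is, a contradiction.

\emph{Case 2: $Z=\emptyset$.} The cone $CQ$ is closed by Lemma~\ref{lem-cone} and does
not contain $b$. Hence $\|r\|_2\ge\varepsilon$ on $Q$ for some $\varepsilon>0$, which
gives (i). In (ii), $\mu=\min_{\|x\|_2=1}\|F(x)\|_2$ is positive, so by positive
homogeneity of $F$,
\[
d(x)\le d(0)+\|x\|_2\le d(0)+\frac{\|b\|_2+\|r(x)\|_2}{\mu}.
\]
Since $\|r(x)\|_2\ge\varepsilon$ on $Q$, the right side is at most a constant times
$\|r(x)\|_2$ there.
\end{proof}

Under a rank condition the constant can be made explicit. This is
\cite[Theorem~3.9]{XQH}, and a direct proof is in Appendix~\ref{app}.

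\begin{theorem}\label{thm-rank}
Let $x^*\in\X$, let $M\in\R^{m\times m}$ be nonsingular, and suppose that $A+BD$ has rank
$n$ for all $D\in[-I_n,I_n]$. Then, for arbitrary vector norms and the matrix norm they
induce,
\[
\|x-x^*\|\le\max_{D\in[-I_n,I_n]}\|(MA+MBD)^\dagger\|\;\|Mr(x)\|
\qquad\text{for all }x\in\R^n .
\]
\end{theorem}

\section{Randomized iterative methods for GAVE}

The behavior of \eqref{RIM} is governed by the quantities
\[
\sigma=\sigma_n(H^{1/2}A),\qquad \beta=\|H^{1/2}B\|_2,\qquad
\delta=\sigma^2-\beta^2,\qquad \rho(x)=\|r(x)\|_H .
\]

\subsection{Convergence analysis}\label{sec-conv}

\begin{theorem}\label{thm-main}
Let $\X\ne\emptyset$, let Assumption~\ref{ass} hold, and let $\{x^k\}_{k\ge0}$ be given
by \eqref{RIM}.
\begin{itemize}
\item[(i)] If $\sigma=\beta$ and $\alpha\in(0,1)$, then
$\E\sum_{k\ge0}\|x^{k+1}-x^k\|_2<\infty$. Almost surely, $x^k$ converges to a point of
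$\X$ and $Ax^k-B|x^k|-b\to0$.

\item[(ii)] If $\sigma>\beta$, then $\X$ is a single point $x^*$. For
$\alpha=(2-\xi)\frac{\sigma}{\sigma-\beta}$ with
$\xi\in\bigl[\frac{\sigma+\beta}{\sigma},2\bigr)$,
\[
\E\|x^k-x^*\|_2^2\le\bigl(1-(2-\xi)\xi\sigma^2\bigr)^k\|x^0-x^*\|_2^2 .
\]

\item[(iii)] Suppose that $Ax-B|x|=0$ only for $x=0$. Let $\kappa$ be any constant as in
Theorem~\ref{thm-EB}(ii), put $c=\lambda_{\min}(H)\kappa^2$, and suppose that
$\delta+c>0$. For
\begin{equation}\label{step}
\alpha=(2-\xi)\frac{\delta+c}{2c}\quad\text{with}\quad
\xi\in\Bigl[\frac{2\delta}{\delta+c},2\Bigr),
\end{equation}
we have
\begin{equation}\label{rate}
\E\bigl[\dist_{\X}^2(x^k)\bigr]\le
\Bigl(1-(2-\xi)\xi\,\frac{(\delta+c)^2}{4c}\Bigr)^k\dist_{\X}^2(x^0).
\end{equation}
\end{itemize}
\end{theorem}

\begin{remark}
In \cite{XQH}, part (i) asserts convergence of the residuals and of a subsequence of the
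iterates, and \eqref{rate} is printed with $\delta+c$ in place of $(\delta+c)^2$; see
Section~\ref{sec-RK}. The bound \eqref{rate} holds on the whole range \eqref{step}, and
its factor is less than $1$ exactly when $\xi>0$.
\end{remark}

The proof rests on one lemma about a single step.

\begin{lemma}\label{lem-descent}
For all $x\in\R^n$ and $z\in\X$,
\begin{align}
\rho(x)&\ge(\sigma-\beta)\|x-z\|_2,\label{triangle}\\
\E\|x^+-z\|_2^2&\le(1-\alpha\delta)\|x-z\|_2^2-\alpha(1-\alpha)\rho(x)^2.\label{fejer}
\end{align}
\end{lemma}

\begin{proof}
Write $r(x)=u-v$ with $u=A(x-z)$ and $v=B(|x|-|z|)$. Then $\|u\|_H\ge\sigma\|x-z\|_2$ and
$\|v\|_H\le\beta\|x-z\|_2$. This gives \eqref{triangle}, and also
\[
2u^\top Hr(x)=\|u\|_H^2-\|v\|_H^2+\rho(x)^2\ge\delta\|x-z\|_2^2+\rho(x)^2 .
\]
Expanding the square and using Lemma~\ref{lem-H}, we get
\[
\E\|x^+-z\|_2^2\le\|x-z\|_2^2-2\alpha\,u^\top Hr(x)+\alpha^2\rho(x)^2,
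\]
and \eqref{fejer} follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-main}]
Taking for $z$ a solution nearest to $x$ in \eqref{fejer} gives
\begin{equation}\label{descent}
\E\,d(x^+)^2\le(1-\alpha\delta)\,d(x)^2-\alpha(1-\alpha)\rho(x)^2 .
\end{equation}
Since $S_k$ is independent of $x^k$, every such one-step estimate applies to the pair
$(x^k,x^{k+1})$, conditionally on $x^k$.

(i) Here $\delta=0$ and $a=\alpha(1-\alpha)>0$. By Theorem~\ref{thm-EB}(i) and
$H\succ0$, there is $\eta>0$ with $\rho\ge\eta\,d/(1+d)$. Let $V=d^2+2d$. If $d(x)>0$,
the inequality $2t\le d(x)+t^2/d(x)$ with $t=d(x^+)$ and \eqref{descent} give
$2\,\E\,d(x^+)\le2d(x)-a\rho(x)^2/d(x)$. Adding \eqref{descent}, we obtain
\[
\E\,V(x^+)\le V(x)-a\rho(x)^2\,\frac{1+d(x)}{d(x)}\le V(x)-a\eta\,\rho(x).
\]
The outer inequality also holds if $d(x)=0$, since then $x^+=x$ and $\rho(x)=0$. By
Lemma~\ref{lem-H} and the Cauchy--Schwarz inequality, $\E\|x^+-x\|_2\le\rho(x)$.
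Telescoping therefore yields
\[
\E\sum_{k\ge0}\|x^{k+1}-x^k\|_2\le\E\sum_{k\ge0}\rho(x^k)\le\frac{V(x^0)}{a\eta}.
\]
Both series are thus finite almost surely. Whenever they are, $x^k$ converges and
$r(x^k)\to0$, so the limit lies in $\X$.

(ii) and (iii). Let $c>0$ be any number with $\delta+c>0$ and $\rho^2\ge c\,d^2$ on
$\R^n$. The choice \eqref{step} gives $0<\alpha\le1$ and
$\delta+c-\alpha c=\xi(\delta+c)/2$. Hence \eqref{descent} yields
$\E\,d(x^+)^2\le q\,d(x)^2$ with
\[
q=1-\alpha(\delta+c-\alpha c)=1-(2-\xi)\xi\,\frac{(\delta+c)^2}{4c}.
\]
Unless $d\equiv0$, when there is nothing to prove, this forces $q\ge0$, and \eqref{rate}
follows by induction.

Part (iii) is the case $c=\lambda_{\min}(H)\kappa^2$. In part (ii), \eqref{triangle}
shows that the solution is unique and that we may take $c=(\sigma-\beta)^2$. Then
$\delta+c=2\sigma(\sigma-\beta)>0$, so
\[
\frac{\delta+c}{2c}=\frac{\sigma}{\sigma-\beta},\qquad
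\frac{2\delta}{\delta+c}=\frac{\sigma+\beta}{\sigma},\qquad
\frac{(\delta+c)^2}{4c}=\sigma^2,
\]
and \eqref{step} and \eqref{rate} become the assertion of (ii).
\end{proof}

\begin{remark}
If one only wants almost every path to have a subsequence that converges to a solution,
then (i) needs no error bound either. For $\delta=0$ and fixed $z\in\X$, summing
\eqref{fejer} gives
\[
\E\|x^k-z\|_2^2+\alpha(1-\alpha)\sum_{j<k}\E\,\rho(x^j)^2\le\|x^0-z\|_2^2 .
\]
Hence $r(x^k)\to0$ a.s., and $\liminf_k\|x^k-z\|_2<\infty$ a.s.\ by Fatou's lemma. Almost
every path thus has a convergent subsequence, and its limit is a solution.
\end{remark}

\section{Special cases: Examples}

\subsection{The randomized Kaczmarz method}\label{sec-RK}
Let $m=n\ge3$, $A=I_n$, $B=0$ and $b=0$, and let $S$ be uniformly distributed on the
coordinate vectors. Then $\X=\{0\}$, $H=I_n/n$ and $\delta=1/n$. A step multiplies one
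random coordinate by $1-\alpha$, so
\[
\E\,d(x^k)^2=\Bigl(1-\frac{\alpha(2-\alpha)}{n}\Bigr)^kd(x^0)^2 .
\]
For $\kappa=1$ we have $c=1/n$ and $\alpha=2-\xi$. Thus \eqref{rate} is an equality for
every $k$ and every admissible $\xi$.

The factor printed in \cite[Theorem~4.1(iii)]{XQH} is $1-(2-\xi)\xi(\delta+c)/(4c)$, and
it fails here whichever constant $\kappa\in(0,1]$ is chosen. Indeed, for
$\xi=2\delta/(\delta+c)$ we have $\alpha=1$, and the printed factor equals
$c/(\delta+c)\le1/2$. The true factor is $1-1/n\ge2/3$.

\subsection{The relaxed Picard iteration}
Let $m=n=1$, $A=B=S=1$ and $b=-1$. Then $\sigma=\beta=1$ and $\X=\{-1/2\}$, so
Theorem~\ref{thm-main}(i) applies. Since $r(x)=1$ for all $x\ge0$, no bound
$|r|\ge\kappa d$ with $\kappa>0$ holds on $\R$. The denominator $1+d$ in
Theorem~\ref{thm-EB}(i) therefore cannot be dropped. This explains the two terms of $V$:
the decrease of $d^2$ controls the step length far from $\X$, and the decrease of $2d$
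controls it near $\X$.

\section{Concluding remarks}
The three parts of the convergence theorem come from the single inequality
\eqref{descent} and three lower bounds for the residual:
\[
\rho\ge\frac{\eta\,d}{1+d},\qquad \rho\ge(\sigma-\beta)\,d,\qquad
\rho\ge\sqrt{\lambda_{\min}(H)}\,\kappa\,d .
\]
The sketch enters only through Lemma~\ref{lem-H}, so the proof applies to any random
symmetric matrix $W$ with mean $H$ that has the two properties stated there. The
constants $\gamma$ and $\kappa$ come from compactness and, as with $\kappa$ in
\cite{XQH}, the argument does not estimate them.

\begin{thebibliography}{99}

\bibitem{ABS} H. Attouch, J. Bolte and B. F. Svaiter, Convergence of descent methods for
semi-algebraic and tame problems: proximal algorithms, forward-backward splitting, and
regularized Gauss--Seidel methods, \emph{Math. Program.} 137 (2013), 91--129.

\bibitem{CLL} C. Chen, X. Li and R.-C. Li, Solutions for underdetermined generalized
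absolute value equations, arXiv:2405.16172.

\bibitem{CZHX} J. Chen, Q. Zhang, D. Han and J. Xie, Randomized iterative methods with
Polyak step-size for solving generalized absolute value equations, arXiv:2608.00952.

\bibitem{Clarke} F. H. Clarke, On the inverse function theorem, \emph{Pacific J. Math.}
64 (1976), 97--102.

\bibitem{CP} P. L. Combettes and J.-C. Pesquet, Stochastic quasi-Fej\'er block-coordinate
fixed point iterations with random sweeping, \emph{SIAM J. Optim.} 25 (2015), 1221--1248.

\bibitem{Dolgopolik} M. V. Dolgopolik, Nonlocal error bounds for piecewise affine
functions, arXiv:2210.02606.

\bibitem{HLS} N. Hermer, D. R. Luke and A. Sturm, Random function iterations for
consistent stochastic feasibility, arXiv:1808.05426.

\bibitem{Hoffman} A. J. Hoffman, On approximate solutions of systems of linear
inequalities, \emph{J. Res. Nat. Bur. Standards} 49 (1952), 263--265.

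\bibitem{KDHM} S. Kumar, Deepmala, M. Hlad\'{\i}k and H. Moosaei, Characterization of
unique solvability of absolute value equations: an overview, extensions, and future
directions, arXiv:2305.18556.

\bibitem{Robinson} S. M. Robinson, Some continuity properties of polyhedral
multifunctions, \emph{Math. Programming Stud.} 14 (1981), 206--214.

\bibitem{Rohn} J. Rohn, A theorem of the alternatives for the equation $Ax+B|x|=b$,
\emph{Linear Multilinear Algebra} 52 (2004), 421--426.

\bibitem{SV} T. Strohmer and R. Vershynin, A randomized Kaczmarz algorithm with
exponential convergence, \emph{J. Fourier Anal. Appl.} 15 (2009), 262--278.

\bibitem{WS} S.-L. Wu and S.-Q. Shen, On the unique solution of the generalized absolute
value equation, \emph{Optim. Lett.} 15 (2021), 2017--2024.

\bibitem{XQH} J. Xie, H.-D. Qi and D. Han, Randomized iterative methods for generalized
absolute value equations: Solvability and error bounds, \emph{SIAM J. Optim.} 35 (2025),
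1731--1760; arXiv:2405.04091.

\bibitem{YJLY} Z. Yang, L. Jiang, T. Liu and M.-C. Yue, An error bound-based convergence
analysis framework for a class of randomized algorithms, arXiv:2603.17438.

\bibitem{ZH} M. Zamani and M. Hlad\'{\i}k, Error bounds and a condition number for the
absolute value equations, \emph{Math. Program.} 198 (2023), 85--113.

\end{thebibliography}

\appendix
\section{Proofs of the remaining results}\label{app}

Both proofs use an identity that is standard in the literature on absolute value
equations. Since $\bigl||x_i|-|y_i|\bigr|\le|x_i-y_i|$, for all $x,y\in\R^n$ there is
$D\in[-I_n,I_n]$ with $|x|-|y|=-D(x-y)$, and then
\begin{equation}\label{secant}
F(x)-F(y)=(A+BD)(x-y).
\end{equation}

\subsection{Proof of Theorem~\ref{thm-solv}}
(i) If every $A+BD$ has rank $n$, then $F$ is injective by \eqref{secant}. Conversely,
let $(A+BD)h=0$ with $h\ne0$, and put $x=(h-D|h|)/2$ and $y=x-h$. Then $|x|=(|h|-Dh)/2$
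and $|y|=(|h|+Dh)/2$. Hence $F(x)-F(y)=(A+BD)h=0$, although $x\ne y$.

(ii) By compactness, $\nu=\min_D\sigma_m(A+BD)>0$. Given $b$, the continuous function
\[
\varphi(x)=\|r(x)\|_2+\nu\sqrt{1+\|x\|_2^2}
\]
tends to infinity with $\|x\|_2$, so it has a minimizer $x$. Suppose that $r(x)\ne0$, and
put $w=r(x)/\|r(x)\|_2$ and $g=\nu x/\sqrt{1+\|x\|_2^2}$. The one-sided derivatives of
$\varphi$ at $x$ in the coordinate directions $\pm e_i$ are
\[
\pm(A^\top w+g)_i-\theta_\pm(B^\top w)_i\qquad\text{with some }\theta_\pm\in\{-1,1\}.
\]
Both are nonnegative, so $|A^\top w+g|\le|B^\top w|$ entrywise. Hence
$A^\top w+g=-DB^\top w$ for some $D\in[-I_n,I_n]$, and
\[
\nu\le\|(A+BD)^\top w\|_2=\|g\|_2<\nu .
\]
This contradiction shows that $F(x)=b$.

(iii) Sufficiency follows from (i) and (ii). If $F$ is bijective, then every $A+BD$ has
rank $n$ by (i), so $m\ge n$. Also, $\R^m=F(\R^n)$ is covered by the ranges of the $2^n$
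matrices $A-B\operatorname{diag}(s)$. Finitely many proper subspaces cannot cover $\R^m$,
so $m\le n$.

(iv) Apply the triangle inequality to $MA+MBD$ if $m\ge n$, and to its transpose if
$m\le n$. This gives $\sigma_\ell(MA+MBD)\ge\sigma_\ell(MA)-\|MB\|_2>0$. Every $A+BD$
thus has rank $\ell$, and (i) and (ii) apply. \qed

\subsection{Proof of Theorem~\ref{thm-rank}}
By \eqref{secant}, $Mr(x)=(MA+MBD)(x-x^*)$ for some $D\in[-I_n,I_n]$. This matrix has
rank $n$, so $x-x^*=(MA+MBD)^\dagger Mr(x)$, and we take norms. The maximum over $D$ is
attained because $P^\dagger=(P^\top P)^{-1}P^\top$ is continuous on the matrices $P$ of
full column rank. \qed

\end{document}
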